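\documentclass[10pt]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\zo}{\{0,1\}}
\newcommand{\zon}{\zo^n}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\prob}{{\rm Prob}}
\newcommand{\dep}{{\rm dep}}
\newcommand{\CB}{{\rm CB}}
\newcommand{\Res}{{\rm Res}}
\newcommand{\Samp}{{\rm Samp}}
\newtheorem{fact}{Fact}
\newtheorem{cclaim}{Claim}

\title{On the length and the number of independent random strings
generated from two sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Let $x$ and $y$ be $n$-bit strings with Kolmogorov complexity at least $s$ and dependency at most $\alpha$. It is proved that, for some constant $\gamma>0$, if $\log n$, $\alpha$ and $\log L$ are at most $s^\gamma$, then from $x$ and $y$ one can compute $L$ strings of the full length $s$, each in polynomial time, that are random up to $\alpha+\log L+O(\log n)$ bits given either input and have pairwise dependency at most $\alpha+2\log L+O(\log n)$. Without the time bound, the restriction by $s^\gamma$ is not needed. A matching lower bound on the dependency holds for all total computable procedures, provided that $s\le n-\alpha$ and the dependency is somewhat below $s/2$.
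\end{abstract}

\section{Introduction}

Two strings that contain some randomness, and share little of it, can be turned into many strings that look random and unrelated when examined two at a time. We measure the randomness of a string $x$ by its Kolmogorov complexity $K(x)$. The dependency of two strings is the amount by which knowing one of them lowers the complexity of the other. Throughout, the inputs $x$ and $y$ have length $n$, complexity at least $s$, and dependency at most $\alpha$.

Zimand~\cite[Th.~2]{zim09} obtained from such inputs $n^k$ strings of length about $s/3$, each random up to about $\alpha$ bits, that together with $x$ and $y$ have pairwise dependency at most $\alpha+(2k+O(1))\log n$. His procedure uses exhaustive search. He gave a polynomial-time procedure for this task only for $s\ge n-\log n$. Later~\cite{zim10a}, again by exhaustive search, he obtained a \emph{single} string of length $s-O(\log n)$ that is random up to about $\alpha$ bits given either input, and he showed that the loss of $\alpha$ bits is unavoidable. This leaves two questions.
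\smallskip

\emph{Question 1.} Can many independent strings be generated in polynomial time from inputs of low complexity, with nothing given up in their length or their quality?
\smallskip

\emph{Question 2.} How does the dependency of the outputs grow with their number?
\smallskip

The usual route to efficient procedures goes through two-source extractors and condensers, where tolerating dependency $\alpha$ corresponds to error $\epsilon\approx2^{-\alpha}$ \cite{fhpvw,hpv}. The extractor of Chattopadhyay and Zuckerman~\cite{cz} works for polylogarithmic min-entropy with polynomially small error. The condenser of Ben-Aroya, Cohen, Doron and Ta-Shma~\cite{bcdt} works for min-entropy $s\ge{\rm polylog}(n/\epsilon)$ and outputs $s-O(\log1/\epsilon)$ bits with entropy gap $o(\log1/\epsilon)$. Extractors with very small error have recently been constructed for min-entropy $n^{1-c}$, for a small $c>0$ \cite{lee}, and by Li~\cite{li26} for every constant entropy rate. Li obtains $2s-O(\log1/\epsilon)$ output bits, or $s-O(\log1/\epsilon)$ bits that are nearly uniform given either source.

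Each of these results provides one string. Cutting it into halves $U,V$ and forming $U+iV$, as in~\cite[Th.~1]{zim09}, gives many strings, but this argument guarantees independence from the inputs only up to length $s/2$. Moreover, every extractor with error $2^{-\alpha}$ loses about $2\alpha$ bits of length~\cite{rts}. Our main result avoids both losses. We write $\preceq$ and $\succeq$ for inequalities that hold up to $O(\log n)$.
\smallskip

\emph{Theorem 1.} (Informal statement.) There is a constant $\gamma>0$ such that, if $\log n$, $\alpha$ and $\log L$ are at most $s^\gamma$, then one can compute strings $z_1,\ldots,z_L$ of length exactly $s$, each in polynomial time, with $K(z_i\mid x),K(z_i\mid y)\succeq s-\alpha-\log L$ and with pairwise dependency $\preceq\alpha+2\log L$.
\smallskip

For $L=n^k$, independent inputs and $s\ge{\rm polylog}(n)$, this is Zimand's theorem with polynomial running time and with outputs three times as long. The length cannot be increased by more than $O(\log n)$, because $K(z_1\mid x)\preceq K(y)$. Theorem~1 does not cover smaller $s$ or larger $\alpha$. (For $s=\Omega(n)$, Li's extractor tolerates $\alpha=\Omega(n)$, with the shorter outputs discussed above.) For the remaining parameters we have only an effective procedure, obtained by a short variation of the probabilistic arguments in~\cite{zim09,zim10a}.
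\smallskip

\emph{Theorem 2.} (Informal statement.) A computable function achieves the same length and the same bounds for all $s\le n$, all $\alpha$ and all $L\le2^n$.
\smallskip

The term $2\log L$ enters these proofs as the cost of naming two indices. It turns out that no procedure can avoid it.
\smallskip

\emph{Theorem 3.} (Informal statement.) For every total computable function with $L$ outputs there are inputs of complexity $\succeq n-\alpha$ and dependency $\preceq\alpha$ on which two outputs $z_i,z_j$ have dependency $\succeq\min\{\alpha+2\log L,K(z_i),K(z_j)\}$.
\smallskip

Hence, for $s\le n-\alpha$ and $\alpha<\beta<s/2$ (with logarithmic margins), the number of nearly random strings of pairwise dependency at most $\beta$ that can be generated is $2^{(\beta-\alpha)/2}$, within a polynomial factor. In this range, this answers the question in~\cite{zim09} of how many such strings can be produced. By comparison, the largest sets of pairwise dependency at most $\beta$ that \emph{exist} have size $2^\beta$, within a polynomial factor~\cite{zim10b}.

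As in~\cite{fhpvw,zim09}, we work with colored tables. Ours behave almost like mutually orthogonal Latin squares in every $2^s$-by-$2^s$ subtable. To build them, we extract a short seed $u$ from the pair $(x,y)$ and use it to hash $x$ and $y$ separately. Reusing extracted bits as a seed is an idea of Gabizon, Raz and Shaltiel~\cite{grs,sha}. The obstacle is that fixing $u$ correlates $x$ and $y$, which costs $|u|>\alpha$ bits. A single output could recover these bits by including $u$. Many outputs cannot, since $u$ would be information common to all of them. We add two checksums to each output, so that the output together with \emph{either} input narrows $u$ down to a short list, while different outputs remain independent. The bits lost by hashing are recovered with an auxiliary table that is balanced even on very small blocks.

Sections~\ref{s:prelim} and~\ref{s:indep} fix the notation, and Section~\ref{s:tables} develops the tables. Section~\ref{s:gen} contains the proofs of Theorems~1 and~2, and Section~\ref{s:lower} that of Theorem~3.

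\subsection{Preliminaries}
\label{s:prelim}

Logarithms are binary, $[L]=\{1,\ldots,L\}$, and $K$ is plain complexity. The length $n$ is always sufficiently large. The constants in $O(\cdot)$ do not depend on $s$, $\alpha$ or $L$. For strings of length $O(n)$, the Symmetry of Information Theorem~\cite{zl} gives $K(x,y)=K(x)+K(y\mid x)\pm O(\log n)$. We identify $\zo^d$ with GF$[2^d]$, which can be constructed in time polynomial in $d$~\cite{sho}. We use the Chernoff bound in the following form: if $Z$ is a sum of independent $0/1$ variables and $h\ge6\,{\rm E}[Z]$, then $\prob[Z\ge h]\le2^{-h}$.

A random variable has min-entropy at least $k$ if it takes no value with probability above $2^{-k}$. A function $E:\zon\times\zo^d\to\zo^\ell$ is a \emph{$(k,\epsilon)$-extractor} if, for every such variable $X$ and an independent uniform seed $U$, $E(X,U)$ is within statistical distance $\epsilon$ of uniform. It is \emph{strong} if this holds for $(U,E(X,U))$.

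\begin{fact}
\label{f:ext}
The following are computable in time polynomial in $n$.

(a) \cite{rrv} For $e\ge\log n$ and $\ell+e^4\le k\le n$, a strong $(k,2^{-e})$-extractor with seed length $e^4$ and output length $\ell$.

(b) \cite{guv} For $2\ell\le n$, a $(2\ell,1/n)$-extractor with seed length $O(\log n)$ and output length $\ell$.
\end{fact}

Part (a) is a weak form of the result in~\cite{rrv}, which has seed length $O(\log^3(n/\epsilon))$ and entropy loss $2\log(1/\epsilon)+O(1)$.

If a distribution on $\zo^\ell$ is at distance $\delta$ from uniform, the points of probability above $2/2^\ell$ have total probability at most $2\delta$. Thus, if $E$ is a strong $(k,\epsilon)$-extractor, $|S|\ge2^k$ and $X$ is uniform on $S$, then
\begin{equation}
\label{e:heavy}
\prob\big[\,|\{x\in S\mid E(x,U)=E(X,U)\}|>2|S|/2^\ell\,\big]\le2\epsilon .
\end{equation}

\subsection{Independent strings}
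\label{s:indep}

\begin{definition}
Let $\dep(x,y)=\max\{K(x)-K(x\mid y),\,K(y)-K(y\mid x)\}$. A pair of $n$-bit strings $(x,y)$ is an \emph{$(s,\alpha)$-pair} if $K(x)\ge s$, $K(y)\ge s$ and $\dep(x,y)\le\alpha$.
\end{definition}
We always take $\alpha\ge0$. By symmetry of information,
\begin{equation}
\label{e:dep}
\dep(x,y)=K(x)+K(y)-K(x,y)\pm O(\log n).
\end{equation}

\subsection{Balanced tables}
\label{s:tables}

A \emph{table} is a function on $\zon\times\zon$. Its value at $(x,y)$ is the \emph{color} of the cell in row $x$ and column $y$. The tables that produce our outputs have the following property.

\begin{definition}
\label{d:orth}
Tables $T_1,\ldots,T_L$ with colors in $\zo^s$ are \emph{$(\Lambda,\epsilon)$-orthogonal} if, for all $i\ne j$ and all $R,Q\subseteq\zon$ whose sizes are powers of two and at least $2^s$, one can discard at most a fraction $\epsilon$ of $R\times Q$ so that, among the remaining cells,
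\begin{itemize}
\item[(1)] each color of $T_i$ occurs at most $\Lambda|Q|/2^s$ times in each row,
\item[(2)] each color of $T_i$ occurs at most $\Lambda|R|/2^s$ times in each column,
\item[(3)] each value of $(T_i,T_j)$ occurs at most $\Lambda|R||Q|/2^{2s}$ times.
\end{itemize}
\end{definition}

\begin{lemma}
\label{l:random}
For $s\le n$ and $2\le L\le2^n$, there exist $L$ tables that are $(20n,120n2^{-s})$-orthogonal.
\end{lemma}
\begin{proof}
Choose all colors uniformly and independently. Given $i,j,R,Q$, define the \emph{type} of a cell $(x,y)\in R\times Q$ in one of three ways: as $(x,T_i(x,y))$, as $(y,T_i(x,y))$, or as $(T_i(x,y),T_j(x,y))$. The expected number $e$ of cells of a given type is, respectively, $|Q|/2^s$, $|R|/2^s$ or $|R||Q|/2^{2s}$, so $e\ge1$. For a nonempty set $S$ of types, let $M(S)$ be the number of cells with type in $S$. By the Chernoff bound, the inequality
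\[
M(S)<10n\,(e|S|+|R|+|Q|)
\]
fails with probability at most $2^{-10n(|S|+|R|+|Q|)}$. For given sizes of $S,R,Q$ there are at most $3\cdot2^{2n}\cdot2^{2n(|S|+|R|+|Q|)}$ such inequalities. Summing over the sizes, we see that some tables satisfy all of them.

Let $S$ consist of the types that occur more than $20ne$ times. Then $10ne|S|\le M(S)/2$, and so $M(S)\le20n(|R|+|Q|)\le40n2^{-s}|R||Q|$. Discard these cells, for each of the three notions of type.\qed
\end{proof}

The polynomial-time construction uses an auxiliary table with short colors.

\begin{definition}
A table $W$ with colors in $\zo^b$ is \emph{$(k,t)$-balanced} if the following holds for every $t'\in[t]$. Let the random tuple $(X_1,\ldots,X_{t'})$ be independent of $(Y_1,\ldots,Y_{t'})$, and let each entry have min-entropy at least $k$. (Entries of the same tuple may be correlated.) Then for all colors $v_1,\ldots,v_{t'}$,
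\[
\prob[\mbox{the cells $(X_j,Y_j)$ are distinct and $W(X_j,Y_j)=v_j$ for all $j$}]\le4\cdot2^{-bt'}.
\]
\end{definition}

We obtain such tables from the scheme of Chattopadhyay and Zuckerman~\cite{cz}, repeated once for each output bit as in~\cite{bcdt}. A bound on the probability of each single color is derived from~\cite{bcdt} in~\cite{bcgsz}, and a non-malleable version of the scheme, with polynomially small additive error, appears in~\cite{lz}. We need many cells at once and a constant multiplicative loss, so we give a full analysis. It rests on three known results.

\begin{fact}
\label{f:res}
\cite{cz} For every constant $\zeta>0$ and all large $N$ there is a polynomial-time computable monotone function $\Res:\zo^N\to\zo$, with circuits of depth $4$ and size $N^{O(1)}$, such that on uniform inputs $\prob[\Res=1]=1/2\pm N^{-\Omega(1)}$ and, for every set of $q$ variables, the other variables leave $\Res$ undetermined with probability at most $q/N^{1-\zeta}$.
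\end{fact}

\begin{fact}
\label{f:fool}
(a) \cite{bra} For some $r=(\log(S/\epsilon))^{O(1)}$, the acceptance probability of a circuit of depth $5$ and size $S$ on $r$-wise independent uniform bits is within $\epsilon$ of that on independent uniform bits.

(b) \cite{agm} Call $|{\rm E}[(-1)^V]|$ the bias of a bit $V$. If every nonempty XOR of at most $r$ out of $M$ bits has bias at most $\delta$, then the bits are within distance $M^r\delta$ of $r$-wise independent uniform bits.
\end{fact}

\begin{fact}
\label{f:cb}
(Correlation breakers with advice~\cite{cgl,coh}.) For all $r,l\ge1$ and $\epsilon<1/2$ there is $\ell=(rl\log(n/\epsilon))^{O(1)}$ such that, if $\ell<n$, some polynomial-time function $\CB:\zon\times\zo^\ell\times\zo^l\to\zo$ has the following property. Let $(X_0,\ldots,X_r)$ be independent of $(S_0,\ldots,S_r)$, let $X_0$ have min-entropy at least $\ell$, let $S_0$ be uniform, and fix advice strings $a_0\notin\{a_1,\ldots,a_r\}$. Put $V_h=\CB(X_h,S_h,a_h)$. Then $(V_0,\ldots,V_r)$ is within distance $\epsilon$ of $(U,V_1,\ldots,V_r)$, where $U$ is an independent uniform bit.
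\end{fact}

We use the following consequence. For $r'<r$,
\begin{equation}
\label{e:cb}
{\rm E}_{S}\,\big|\,{\rm E}_{X}[(-1)^{V_0+\cdots+V_{r'}}]\,\big|\le2\epsilon .
\end{equation}
To see this, note that $\CB(x^*,\cdot,a_r)$ takes both values for some $x^*$, since otherwise $\CB(\cdot,\cdot,a_r)$ would be constant on a source of min-entropy $n-1$. Set $X_r=x^*$, and choose $S_r$ as a function of $S_0,\ldots,S_{r'}$ so that $(-1)^{V_r}$ is the sign of the inner expectation. The left side of~(\ref{e:cb}) is then the bias of $V_0+\cdots+V_{r'}+V_r$.

\begin{lemma}
\label{l:balanced}
There is a constant $c$ such that, whenever $k=(bt\lceil\log n\rceil)^c\le n$, there is a $(k,t)$-balanced table with colors in $\zo^b$ whose entries are computable in time polynomial in $n$.
\end{lemma}
\begin{proof}
\emph{Parameters.} Choose $N=2^\nu$ with $n^3\le N\le n^{c_1}$, for an absolute constant $c_1$, so that $\nu$ seed bits suffice in Fact~\ref{f:ext}(b). Take $\Res$ from Fact~\ref{f:res} with $\zeta=1/(2c_1)$. If at most $3N/n$ of its variables are set to a bit $v$ and the others are uniform, then
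\begin{equation}
\label{e:res}
\prob[\Res=v]\le1/2+N^{-\Omega(1)}+3n^{-1/2}\le1/2+n^{-\gamma_0}
\end{equation}
for an absolute constant $\gamma_0>0$. Take $r$ from Fact~\ref{f:fool}(a), for error $2^{-bt}/4$ and for conjunctions of at most $bt$ restrictions of $\Res$ or of its negation. Put
\[
\delta=\frac{2^{-bt}}{4(btN)^r},\qquad e=\Big\lceil\log\frac{6t^2n^2}{\delta}\Big\rceil,\qquad Z=r\,(t2^{3\nu+e})^r .
\]
Take $\CB$ and $\ell$ from Fact~\ref{f:cb}, for this $r$, advice length $3\nu+2e$ and error $\epsilon_0=\delta/(12nZ)$. Let $\Samp:\zon\times\zo^\nu\to\zo^{e+\ell}$ be the extractor of Fact~\ref{f:ext}(b).

The numbers $r,\log(1/\delta),e,\ell$ are all $(bt\log n)^{O(1)}$, with exponents that do not depend on $c$. So we can choose $c\ge1/\gamma_0$ such that
\begin{equation}
\label{e:k}
k/2\ge2(e+\ell)+re+\log(3/\delta)+t\log t+bt+2 .
\end{equation}

\emph{The table.} For a string $x=x_1\ldots x_n$ and an element $\sigma$ of a field of characteristic two, let $\phi_\sigma(x)=\sum_mx_m\sigma^{m-1}$. Two distinct strings have the same value for fewer than $n$ elements $\sigma$. For $p\in{\rm GF}[N]$ and $h\in[b]$, write $\Samp(y,p)=(\sigma,\rho)\in{\rm GF}[2^e]\times\zo^\ell$ and define
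\[
V_{p,h}(x,y)=\CB\big(x,\,\rho,\,(\omega,\sigma,\phi_\sigma(x))\big),\qquad\omega=(p,h,\phi_p(y))\in\zo^{3\nu}.
\]
The $h$-th bit of $W(x,y)$ is $\Res$ applied to the $N$ bits $V_{p,h}(x,y)$.

\emph{A reduction.} Take tuples ${\bf X},{\bf Y}$ as in the definition, and condition each of them on which of its entries are equal. They remain independent. Each tuple has at most $t^t$ equality patterns, so the patterns of probability below $2^{-k/2}$ contribute at most $2t^t2^{-k/2}\le2^{-bt}$ in all. It therefore suffices to prove the bound $3\cdot2^{-bt'}$ when all entries have min-entropy at least $k/2$, both equality patterns are fixed, and the cells are distinct.

\emph{Bad seeds.} A \emph{query} is a tuple $(j,\omega,\sigma,\rho)$ with $j\in[t']$. Its \emph{seed} is $(\sigma,\rho)$, and its \emph{answer} is the random bit $\CB(X_j,\rho,(\omega,\sigma,\phi_\sigma(X_j)))$. Two queries $(j,\omega,\ldots)$ and $(j',\omega',\ldots)$ are \emph{separated} if $\omega\ne\omega'$ or $X_j\ne X_{j'}$. A seed is \emph{bad} if there are a query with this seed and fewer than $r$ other queries, each separated from the first, such that the XOR of all their answers has bias above $\delta$. Badness depends only on the distribution of ${\bf X}$. We show that at most a fraction $1/n$ of the seeds are bad.

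Call $\sigma$ \emph{colliding} if, with probability above $\delta/3$, $\phi_\sigma$ agrees on two unequal entries of ${\bf X}$. By Markov's inequality, the fraction of colliding $\sigma$ is at most $3t^2n/(2^e\delta)\le1/(2n)$.

Now fix $r'<r$ and the triples $(j_m,\omega_m,\sigma_m)$, $0\le m\le r'$, of a list of queries as above, with $\sigma_0$ not colliding. There are at most $Z$ choices. For each $\rho_0$, choose $\rho_1,\ldots,\rho_{r'}$ to maximize the bias. Condition ${\bf X}$ on the values $\phi_{\sigma_m}(X_{j_m})$, which fixes all advice strings. By separation, the first advice string equals another one with probability at most $\delta/3$. The outcomes of the conditioning that have probability below $2^{-re}\delta/3$ account for at most another $\delta/3$. For every other outcome, $X_{j_0}$ has min-entropy at least $\ell$ by~(\ref{e:k}), and~(\ref{e:cb}) applies with $\rho_0$ uniform.

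Thus the maximal bias is at most $2\delta/3+\psi(\rho_0)$, where $\psi\ge0$ has mean at most $2\epsilon_0$. It exceeds $\delta$ for at most a fraction $6\epsilon_0/\delta=1/(2nZ)$ of the $\rho_0$. Summing over the $Z$ choices and adding the colliding $\sigma$ gives the fraction $1/n$.

\emph{Conclusion.} Call $y$ \emph{exceptional} if $\Samp(y,p)$ is bad for more than $2N/n$ values of $p$. There are fewer than $2^{2(e+\ell)}$ exceptional strings, for otherwise $\Samp$ would fail on the uniform distribution over them. By~(\ref{e:k}), ${\bf Y}$ has an exceptional entry with probability at most $2^{-bt}/4$. Fix a value $(y_1,\ldots,y_{t'})$ of ${\bf Y}$ with no such entry.

Say that $(j,p)$ is \emph{spoiled} if $\Samp(y_j,p)$ is bad or if $\phi_p(y_j)=\phi_p(y_{j'})$ for some $y_{j'}\ne y_j$. For each $j$, at most $2N/n+tn\le3N/n$ pairs are spoiled. The bits $V_{p,h}(X_j,y_j)$ with $(j,p)$ unspoiled are answers to pairwise separated queries. Indeed, if two of them have the same $\omega$, then they have the same $p$ and $h$ and $y_j=y_{j'}$, so $X_j\ne X_{j'}$ because the cells are distinct. Their seeds are not bad. By Fact~\ref{f:fool}(b), these bits are within distance $2^{-bt}/4$ of $r$-wise independent uniform bits.

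Suppose that $W(X_j,y_j)=v_j$ for all $j$. Since $\Res$ is monotone, its copy for $(j,h)$ still outputs the $h$-th bit of $v_j$ when all its spoiled inputs are replaced by that bit. The conjunction of these $bt'$ conditions is a depth-$5$ circuit in the unspoiled bits, and the conditions involve disjoint sets of bits. By~(\ref{e:res}), independent uniform bits satisfy it with probability at most $(1/2+n^{-\gamma_0})^{bt'}$. This is at most $2\cdot2^{-bt'}$, because $bt\le n^{\gamma_0}/\log n$. Exceptional strings and the two parts of Fact~\ref{f:fool} each add at most $2^{-bt}/4$, so the total is below $3\cdot2^{-bt'}$.\qed
\end{proof}

The next lemma shows that a balanced table spreads its colors over most blocks of any grid, even when the blocks have far fewer than $2^k$ cells. The proof is a moment argument, like the one by which Dodis, Pietrzak and Wichs~\cite{dpw} avoid entropy loss in seeded hashing.

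\begin{lemma}
\label{l:split}
Let $W$ be $(k,t)$-balanced, with $t\ge4$, and let $\pi$ map its colors onto $\zo^b$ with preimages of equal size. Let $|R|,|Q|\ge2^k$ and $D\ge2^b$. Fix partitions of $R$ and of $Q$, and call the product of two parts a \emph{block}. A cell is \emph{crowded} if its block has at most $D$ cells, and more than $2tD/2^b$ of them share its value of $\pi\circ W$. Then at most a fraction $2^{-t}$ of $R\times Q$ is crowded.
\end{lemma}
\begin{proof}
Pick a uniform cell $(X_1,Y_1)$ of $R\times Q$, and then $t-1$ more cells uniformly and independently from its block. The tuple of rows is independent of the tuple of columns, and each entry is uniform on $R$ or $Q$. So the $t$ cells are distinct and have a common value of $\pi\circ W$ with probability at most $2^b\cdot4\cdot2^{-bt}$. Given that the first cell is crowded, this event has probability at least $((2tD/2^b-t)/D)^{t-1}\ge(t/2^b)^{t-1}$. The fraction of crowded cells is therefore at most $4t^{1-t}\le2^{-t}$.\qed
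\end{proof}

\section{Generating independent random strings of full length}
\label{s:gen}

We first pass from tables to Kolmogorov complexity, by the enumeration argument of~\cite{fhpvw,zim09}.

\begin{lemma}
\label{l:transfer}
Let $s\le n$ and $2\le L\le2^n$. Let $T_1,\ldots,T_L$ be $(n^2,2^{-\lambda})$-orthogonal, and suppose that one program of length $O(\log n)$ computes $T_i$ from $i$. If $(x,y)$ is an $(s,\alpha)$-pair and $z_i=T_i(x,y)$, then for all $i\ne j$,
\begin{align*}
\min\{s-K(z_i\mid x),\ \lambda\}&\le\alpha+\log L+O(\log n),\\
\min\{2s-K(z_i,z_j),\ \lambda\}&\le\alpha+2\log L+O(\log n).
\end{align*}
The first inequality also holds with $y$ in place of $x$.
\end{lemma}
\begin{proof}
Let $R_0$ be the set of $n$-bit strings of complexity at most $K(x)$, and extend it to a set $R$ of size $2^{\min\{n,K(x)+1\}}\ge2^s$. Define $Q_0\subseteq Q$ from $y$ in the same way. Put $\Delta=s-K(z_i\mid x)$ and
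\[
G=\{(x',y')\in R_0\times Q_0\mid K(T_i(x',y')\mid x')\le s-\Delta\}.
\]
In each row, the cells of $G$ have fewer than $2^{s-\Delta+1}$ colors. By property~(1), $|G|\le(2n^22^{-\Delta}+2^{-\lambda})|R||Q|$. The set $G$ contains $(x,y)$ and can be enumerated from $i$ and $O(\log n)$ more bits. Therefore
\[
K(x,y)\le K(x)+K(y)-\min\{\Delta,\lambda\}+\log L+O(\log n),
\]
and the first inequality follows from~(\ref{e:dep}). For $y$, use property~(2). For the second inequality, put $\Delta=2s-K(z_i,z_j)$, and let $G$ be the set of cells of $R_0\times Q_0$ whose pair of colors has complexity at most $2s-\Delta$. Property~(3) gives the same bound on $|G|$, and the enumeration now needs both $i$ and $j$.\qed
\end{proof}

Here is the precise form of the main result. The version in the introduction corresponds to $\gamma=1/(2C)$ and $a=\lceil s^\gamma\rceil$.

\begin{theorem}
\label{t:poly}
There are a constant $C$ and a polynomial-time algorithm with the following property. Let $n$ be sufficiently large, and let $a,s,L$ be integers with
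\[
a\ge\log n,\qquad a^C\le s\le n,\qquad2\le L\le2^a .
\]
Given $x,y\in\zon$, $s$, $a$ and $i\in[L]$, the algorithm outputs a string $z_i$ of length $s$. If $(x,y)$ is an $(s,\alpha)$-pair with $\alpha\le a$, then for all $i\ne j$,

(a) $K(z_i\mid x)$ and $K(z_i\mid y)$ are at least $s-\alpha-\log L-O(\log n)$,

(b) any two of $x,y,z_1,\ldots,z_L$ have dependency at most $\alpha+2\log L+O(\log n)$,

(c) $K(z_i,z_j)\ge2s-\alpha-2\log L-O(\log n)$.
\end{theorem}
\begin{proof}
Put
\[
\lambda=a^2,\quad\epsilon=2^{-\lambda},\quad d=\lambda^4,\quad g=(2d)^4,\quad t=3g,\quad\mu=s-(2t+2)d,
\]
and let $\F={\rm GF}[2^d]$. Let $W$ be the $(k,t)$-balanced table of Lemma~\ref{l:balanced} with colors in $\F^t\times\F^t$. Since $d,t,k$ are $a^{O(1)}$, we can choose $C$ so that $s\ge k+10td$. Fact~\ref{f:ext}(a) provides
\begin{itemize}
\item a strong $(s,\epsilon)$-extractor $E_1:\zon\times\F\to\F^t\times\F\times\F$, and
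\item a strong $(s-(t+2)d,\,2^{-2d})$-extractor $E_2:\zon\times\zo^g\to{\rm GF}[2^\mu]$.
\end{itemize}
Through their binary expansions, the indices $i\in[L]$ are distinct nonzero elements of $\F$, and also of ${\rm GF}[2^\mu]$. For $P\in\F^t$ and $u\in\F$, let $P(u)$ be the value at $u$ of the polynomial with coefficient vector $P$.

On input $(x,y)$, compute $(w,w')=W(x,y)$ and let $u\in\F$ be the first coordinate of $w$. Then compute
\[
(A,\xi_0,\xi_1)=E_1(x,u),\qquad(B,\eta_0,\eta_1)=E_1(y,u).
\]
Let $\tau$ be the first $g$ bits of $A$, let $\sigma$ be the first $g$ bits of $B$, and put
\[
A'=E_2(x,\sigma),\qquad B'=E_2(y,\tau),\qquad P_i=A+iB .
\]
The output $z_i=T_i(x,y)$ is
\[
\big(\,P_i,\ \ A'+iB',\ \ w+iw',\ \ P_i(u)+\xi_0+i\xi_1,\ \ P_i(u)+\eta_0+i\eta_1\,\big).
\]
The last two components are the checksums. The total length is $td+\mu+td+2d=s$, and the running time is polynomial in $n$.

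We show that these tables are $(8t^2,O(\epsilon))$-orthogonal. Fix $i\ne j$ and $R,Q$ as in Definition~\ref{d:orth}, and let $(X,Y)$ be uniform on $R\times Q$. For $u_0\in\F$, call $x\in R$ \emph{$u_0$-heavy} if more than $2|R|/2^{(t+2)d}$ elements of $R$ share its value of $E_1(\cdot,u_0)$. For $\rho\in\zo^g$, the \emph{$(u_0,\rho)$-class} of $x$ consists of the elements of $R$ that share its values of both $E_1(\cdot,u_0)$ and $E_2(\cdot,\rho)$. A class is \emph{small} if it has at most $4|R|\,2^{td-s}$ elements. The same terms apply to $Q$, with $|Q|$ in place of $|R|$. In the statements of the claims, $u,\sigma,\tau,P_i$ are the values computed from the cell $(X,Y)$.

\begin{cclaim}
\label{c:heavy}
With probability $1-O(\epsilon)$, neither $X$ nor $Y$ is $u$-heavy.
\end{cclaim}

For each $u_0$, fewer than $2^k$ rows have $u=u_0$ in more than a fraction $4\cdot2^{-d}$ of their cells. Otherwise these rows and $Q$ would violate the balance of $W$ for $t'=1$. So, outside a fraction $2^{d+k-s}\le\epsilon$ of the rows, no seed is more than four times as likely as under the uniform distribution. By~(\ref{e:heavy}), $X$ is $u$-heavy with probability at most $\epsilon+4\cdot2\epsilon$. The same argument applies to $Y$.

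\begin{cclaim}
\label{c:small}
With probability $1-O(\epsilon)$, the $(u,\sigma)$-class of $X$ and the $(u,\tau)$-class of $Y$ are small.
\end{cclaim}

By symmetry it is enough to treat $Y$. Fix $u_0$ and let $S=2|Q|/2^{(t+2)d}$. The function $E_1(\cdot,u_0)$ divides the elements of $Q$ that are not $u_0$-heavy into at most $2^{(t+2)d}$ groups, each of size at most $S$. Extend each group to a subset of $\zon$ of size exactly $S$, and apply~(\ref{e:heavy}) to this subset and $E_2$. Note that $2S/2^\mu=4|Q|2^{td-s}$. Summing over the groups, for uniform $\rho$ we get
\[
\prob[\mbox{$Y$ is not $u_0$-heavy and its $(u_0,\rho)$-class is not small}]\le4\cdot2^{-2d}.
\]
For each $\rho$, the probability that $X$ is not $u_0$-heavy and $E_1(X,u_0)$ begins with $\rho$ is at most $2\cdot2^{-g}$. Since $X$ and $Y$ are independent, the probability that neither is $u_0$-heavy, and yet the class of $Y$ given by $u_0$ and the first $g$ bits of $E_1(X,u_0)$ is not small, is at most $8\cdot2^{-2d}$. The sum over all $u_0$ is at most $8\cdot2^{-d}\le\epsilon$. Together with Claim~\ref{c:heavy}, this proves the claim.
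\smallskip

Next we consider the checksums. For a row $x$, regard $\xi_0,\xi_1$ as functions of the seed given to $E_1$. Call $P\in\F^t$ \emph{ambiguous for $x$} if the function
\[
u_0\mapsto P(u_0)+\xi_0(x,u_0)+i\,\xi_1(x,u_0)
\]
takes some value at least $t$ times. Ambiguity for a column $y$ is defined in the same way, using $\eta_0,\eta_1$.

\begin{cclaim}
\label{c:amb}
With probability $1-O(\epsilon)$, $P_i$ is ambiguous neither for $X$ nor for $Y$.
\end{cclaim}

Fix $x$. For uniform $P$, the values of the function above at any $t$ distinct points are independent and uniform. So the fraction of ambiguous $P$ is at most $2^d\binom{2^d}{t}2^{-dt}\le2^d/t!$. Now also fix a seed $u_0$, and compute $A$ and $B$ with this seed. Then $A$ is constant. For each $P$, the probability that $Y$ is not $u_0$-heavy and $A+iB=P$ is at most $2\cdot2^{-td}$, because $i\ne0$. Hence $Y$ is not $u_0$-heavy and $A+iB$ is ambiguous for $x$ with probability at most $2\cdot2^d/t!$. The sum over $u_0$ is at most $2\cdot2^{2d}/t!\le\epsilon$. For a fixed column the argument is the same, with $B$ constant and $A$ varying. Claim~\ref{c:heavy} completes the proof.
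\smallskip

Discard the cells for which Claim~\ref{c:small} or Claim~\ref{c:amb} fails. Discard also every cell that is crowded in one of the following instances of Lemma~\ref{l:split}.
\begin{itemize}
\item[(I)] One instance for each $(u_0,\tau_0)$. Partition $R$ into singletons. Partition the union of the small $(u_0,\tau_0)$-classes of $Q$ by the value of $(B,\eta_0+i\eta_1,B')$, computed with these seeds. Each of these parts is a union of at most $2^d$ small classes, so its size is at most $D=4|Q|2^{(t+1)d-s}$. The rest of $Q$ forms one more part. Take $\pi(w,w')=(u,w+iw')$. This is a linear map onto $\F^{t+1}$, since $i\ne0$, so $b=(t+1)d$.
\item[(II)] One instance for each $(u_0,\sigma_0)$, as in~(I) with rows and columns exchanged, using the value of $(A,\xi_0+i\xi_1,A')$.
\item[(III)] One instance for each $(u_0,\sigma_0,\tau_0)$. Partition $R$ into $(u_0,\sigma_0)$-classes and $Q$ into $(u_0,\tau_0)$-classes. Let $\pi$ be the identity, $b=2td$, and $D=16|R||Q|2^{2td-2s}$.
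\end{itemize}
In all cases $D\ge2^b$. There are at most $3\cdot2^{d+2g}$ instances, and each discards at most a fraction $2^{-t}=2^{-3g}$ of the cells. So the total fraction discarded is $O(\epsilon)$. We now count the remaining cells of each color.

\emph{Property (1).} Fix a row $x$ and a color of $T_i$ that occurs in a remaining cell of this row. Its first component $P_i$ is not ambiguous for $x$, so its fourth component leaves fewer than $t$ possibilities for $u$. Fix one of them. From $x$ and $u$ we get $A$ and $\tau$. The first component then gives $B$, hence $\sigma$ and $A'$. The second gives $B'$, the fifth gives $\eta_0+i\eta_1$, and the third is $w+iw'$. The remaining cells with this color and this $u$ have small classes. They therefore lie in one block of instance~(I) for $(u,\tau)$, of size at most $D$, and they have the same value of $\pi\circ W$. As they are not crowded, there are at most $2tD/2^b=8t|Q|/2^s$ of them. Summing over $u$ gives at most $8t^2|Q|/2^s$.

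\emph{Property (2).} Fix a column $y$ and a color. Now the fifth component leaves fewer than $t$ possibilities for $u$. Each of them determines, in turn, $B$, $A$, $B'$, $A'$ and $\xi_0+i\xi_1$. Instance~(II) gives the bound $8t^2|R|/2^s$.

\emph{Property (3).} Fix the colors in $T_i$ and $T_j$. Since $i\ne j$, their first three components determine $A,B,A',B',w,w'$, and hence $u,\sigma,\tau$. The checksums then determine $\xi_0,\xi_1,\eta_0,\eta_1$. So the remaining cells with these two colors lie in one block of instance~(III) for $(u,\sigma,\tau)$ and have the same value of $W$. This block is a product of two small classes, so it has at most $D$ cells. Hence there are at most $32t|R||Q|/2^{2s}$ such cells, and $32t\le8t^2$.
\smallskip

Finally, $8t^2\le n^2$, and $T_i$ is computable from $n,s,a,i$. So Lemma~\ref{l:transfer} applies with $\lambda-O(1)$ in place of $\lambda$. The right sides of its inequalities are at most $3a+O(\log n)$, which is less than $a^2-O(1)$ for large $n$. Each minimum is therefore attained by its first term. This proves (a) and (c). Part (b) follows from~(\ref{e:dep}), symmetry of information and $K(z_i)\le s+O(1)$.\qed
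\end{proof}

We turn to the effective version.

\begin{theorem}
\label{t:eff}
There is a computable function that, given $x,y\in\zon$, $s\le n$ and $2\le L\le2^n$, outputs strings $z_1,\ldots,z_L$ of length $s$ with the following property. For sufficiently large $n$ and every $\alpha$, if $(x,y)$ is an $(s,\alpha)$-pair, then conclusions (a) and (b) of Theorem~\ref{t:poly} hold.
\end{theorem}
\begin{proof}
Round $L$ up to a power of two, find the first tables satisfying Lemma~\ref{l:random} by exhaustive search, and output $z_i=T_i(x,y)$. Lemma~\ref{l:transfer} applies with $\lambda=s-O(\log n)$. Since $s-K(z_i\mid x)$ and $s-K(z_i\mid y)$ are at most $s$, it gives (a), and with it (b) for the pairs that include an input. For the other pairs, use $\dep(z_i,z_j)\le\min\{2s-K(z_i,z_j),s\}+O(\log n)$.\qed
\end{proof}

\section{Bounding the number of generated strings}
\label{s:lower}

The idea behind Theorem~3 is that a random graph of density $2^{-\alpha}/L^2$ has an edge between two of the outputs for a fraction about $2^{-\alpha}$ of the inputs. In the statement, $f$ may also receive a constant number of integer parameters not exceeding $n$.

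\begin{theorem}
\label{t:lower}
Let $f$ be a total computable function that maps $x,y\in\zon$ to $L=2^\ell$ strings $z_1,\ldots,z_L$ of length $m$, where $1\le\ell,m\le n$. Let $n$ be sufficiently large and let $0\le\alpha\le n$ be an integer. For each of the following conclusions, there is an $(n-\alpha-O(\log n),\,\alpha+O(\log n))$-pair $(x,y)$ for which it holds.

(a) For some $i\ne j$,
\[
\dep(z_i,z_j)\ge\min\{\alpha+2\log L,\ K(z_i),\ K(z_j)\}-O(\log n).
\]

(b) Two outputs are equal, or $K(z_i)\le\max\{m-\alpha-\log L,0\}+O(\log n)$ for some $i$.

Moreover, with $\alpha=0$, conclusion (a) holds for all $x,y\in\zon$.
\end{theorem}
\begin{proof}
(a) Let $\Gamma$ contain each element of $\zo^m\times\zo^m$ independently with probability $p=\min\{1,8n2^{-\alpha}/L^2\}$. Call $\Gamma$ \emph{sparse} if, for all nonempty $U,V\subseteq\zo^m$,
\[
|\Gamma\cap(U\times V)|\le6p|U||V|+3n(|U|+|V|).
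\]
By the Chernoff bound, $\Gamma$ fails to be sparse with probability at most
\[
\sum_{u,v\ge1}2^{n(u+v)}2^{-3n(u+v)}\le2^{2-4n}.
\]

An input is \emph{caught} if $z_i=z_j$ or $(z_i,z_j)\in\Gamma$ for some $i\ne j$. An input with distinct outputs yields at least $L^2/2$ distinct ordered pairs. So every input is caught with probability at least $1-\exp(-4n2^{-\alpha})\ge2^{-\alpha-1}$. It follows that, with probability at least $2^{-\alpha-2}>2^{2-4n}$, at least a fraction $2^{-\alpha-2}$ of the inputs are caught. Hence some sparse $\Gamma$ catches at least $2^{2n-\alpha-2}$ inputs. For $\alpha=0$, some sparse $\Gamma$ catches all inputs, since $2^{2n}\exp(-4n)+2^{2-4n}<1$. Because $f$ is total, the first suitable $\Gamma$ can be found by exhaustive search, and so it has complexity $O(\log n)$.

Some caught input satisfies $K(x,y)\ge2n-\alpha-2$. Since $K(x),K(y)\le n+O(1)$, symmetry of information shows that it is an $(n-\alpha-O(\log n),\alpha+O(\log n))$-pair.

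It remains to verify (a) for an arbitrary caught input. If $z_i=z_j$, then $\dep(z_i,z_j)\ge K(z_i)-O(1)$. If $(z_i,z_j)\in\Gamma$, let $U$ and $V$ be the sets of $m$-bit strings of complexity at most $K(z_i)$ and $K(z_j)$, respectively. The set $\Gamma\cap(U\times V)$ contains $(z_i,z_j)$ and can be enumerated from $O(\log n)$ bits. By sparseness,
\[
K(z_i,z_j)\le\max\{K(z_i)+K(z_j)-\alpha-2\log L,\ K(z_i),\ K(z_j)\}+O(\log n),
\]
and (a) follows from~(\ref{e:dep}).

(b) Let $\Gamma$ now contain each $m$-bit string independently with probability $p=\min\{1,4n2^{-\alpha}/L\}$. Call it sparse if $|\Gamma|\le6p2^m+4n$, which fails with probability at most $2^{-4n}$. An input is caught if two outputs are equal or some output is in $\Gamma$. This again has probability at least $1-\exp(-4n2^{-\alpha})$. As before, we obtain a sparse $\Gamma$ of complexity $O(\log n)$ and a caught input with $K(x,y)\ge2n-\alpha-2$. Every element of $\Gamma$ has complexity at most $\log|\Gamma|+O(\log n)$, which gives (b).\qed
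\end{proof}

The three theorems together determine how many strings can be generated. Say that a total computable procedure, given $s,\alpha,\beta$, \emph{generates $L$ strings} if it outputs $L$ strings of length $s$ and, on every $(s,\alpha)$-pair, these strings have complexity at least $s-\beta$ and dependency at most $\beta$ with each other and with each input.

\begin{corollary}
There is a constant $c$ such that the following holds for sufficiently large $n$ and integers $\alpha,\beta,s$ with
\[
c\log n\le\alpha\le\beta-c\log n,\qquad2\beta+c\log n\le s\le n-\alpha .
\]
One can generate $2^{(\beta-\alpha)/2-O(\log n)}$ strings, and each of them can be computed in polynomial time if $s\ge\beta^C$. No total computable procedure generates more than $2^{(\beta-\alpha)/2+O(\log n)}$ strings.
\end{corollary}
\begin{proof}
The first assertion follows from Theorem~\ref{t:eff}, and from Theorem~\ref{t:poly} with $a=\beta$. For the second, keep the first $2^\ell$ outputs, where $\ell=\min\{\lfloor\log L\rfloor,n\}$. Apply Theorem~\ref{t:lower}(a) with $\alpha-O(\log n)$ in place of $\alpha$, so that the input it provides is an $(s,\alpha)$-pair. We get $\beta\ge\min\{\alpha+2\ell,\,s-\beta\}-O(\log n)$. Since $s-\beta\ge\beta+c\log n$, for large $c$ this forces $\alpha+2\ell\le\beta+O(\log n)$. In particular $\ell<n$, so $\ell=\lfloor\log L\rfloor$.\qed
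\end{proof}

\end{document}
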